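\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{clm}[thm]{Claim}

\newcommand{\out}{\operatorname{out}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\fav}{\operatorname{top}}

\title{Deterministic One-Round Sequential Voting Has\\ Optimal Equilibrium Metric Distortion $2+\sqrt5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study elections in which strategic voters with complete information vote once each, publicly and in a fixed order. We ask how good the subgame perfect outcome can be made when the ballots and the deterministic counting rule may be designed freely. Measured by metric distortion, the answer is $2+\sqrt5\approx4.236$. A simple system, in which roughly the first $38\%$ of the voters use vetoes to choose who among the others will decide, stays below this value for all numbers of voters and alternatives. No deterministic system does better in the limit of many voters and many alternatives. In the same limit, the optimum is $5$ if the first choice of a majority must win, and no anonymous system beats $5$. Allowing a single voter, selected during the election, to vote a second time brings the distortion down to $3$.
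\end{abstract}

\section{Introduction}
Most quantitative guarantees for voting rules assume that the voters report their preferences sincerely. In a roll-call vote this assumption is hard to defend. Each voter hears the earlier ballots, and he knows that the later voters will react to his own.

Such an election is a game of perfect information. When preferences are strict and commonly known, all its subgame perfect equilibria (SPE) elect the same alternative, so we can judge a voting system by this alternative. The known verdicts are discouraging. Babichenko, Dean and Tennenholtz~\cite{BDT} show that plurality and approval voting can reject a Condorcet winner, elect a Condorcet loser, and elect a Pareto dominated alternative. Xia and Conitzer~\cite{XC} find paradoxes in a broad class of other rules.

A paradox tells us neither how much is lost nor whether a better system exists. The aim stated in~\cite{BDT} is to understand how well sequential voting performs, and the obstacle noted there is the lack of an evident measure of quality for ordinal preferences. We use the standard measure of the spatial model, \emph{metric distortion}. Voters and alternatives are points in a metric space which the designer does not know, and voters prefer nearer alternatives. The distortion is the worst-case ratio between the voters' total distance to the winner and their total distance to the best alternative.

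Two questions arise. Can a deterministic system, in which everyone votes once, keep the distortion of its equilibrium outcome bounded by a constant? If so, what is the best constant? The first answer is positive, and the best constant is $2+\sqrt5$. For sincere voters it is $3$.

\subsection{Related work}
Strategic sequential voting with complete information is studied by Desmedt and Elkind~\cite{DE}, by Xia and Conitzer~\cite{XC}, and in~\cite{BDT}. The closest precedent for our lower bound is~\cite{XC}. For rules under which any coalition slightly larger than a majority can impose any alternative, they construct a profile whose winner is near the bottom of almost every ranking. The three-block profile in our Claim~\ref{clm:three} is adapted from theirs. We replace single alternatives by sets and let the system itself determine the sizes of the blocks, which removes the assumption on coalitions.

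Metric distortion is due to Anshelevich et al.~\cite{ABEPS}, who prove a lower bound of $3$ for deterministic rules. Gkatzelis, Halpern and Shah~\cite{GHS} attain this bound with sincere voters, by matching each voter to another voter's favourite alternative. Kizilkaya and Kempe~\cite{KK22,KK23} obtain such a matching by successive vetoes, in their rule Plurality Veto. Voting by veto goes back to Mueller~\cite{Mueller}, and its strategic analysis to Moulin~\cite{Moulin81,Moulin82}; see also Pavloff, Cazenave and Lang~\cite{PCL}, who study its equilibrium welfare in terms of Borda scores. Our upper bound joins these two lines of work. Its new ingredient is a division of the electorate which lets everyone vote only once.

Some guarantees for strategic voters are known in other models. Random dictatorship has expected distortion below $3$~\cite{AP}, although its realised outcome can be much worse. The amendment procedure elects an uncovered alternative~\cite{SW}, and so has distortion at most $5$~\cite{ABEPS}, but it takes $m-1$ rounds of voting for $m$ alternatives. In the Nash equilibrium model of~\cite{Ineff}, every deterministic mechanism for $n$ voters has price of anarchy at least $2n-1$. We know of no earlier constant bound for a deterministic sequential system with one ballot per voter.

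The number $2+\sqrt5$ has appeared in non-strategic distortion problems, concerning weighted tournament rules~\cite{MW}, candidates who arrive online~\cite{FOS}, and approval voting after a poll~\cite{FP}. In particular, the two ratios in our inequality~\eqref{eq:exact} also occur in a lower bound of Frank and Peters~\cite{FP} for fallback bargaining.

\subsection{Our contribution}
We consider deterministic systems with arbitrary finite ballot sets, in which $n\ge2$ voters vote once each, in a fixed order, on $m\ge2$ alternatives. Write $\varphi=(1+\sqrt5)/2$. Our main result has two halves.
\begin{itemize}
\item For all $n$ and $m$ there is a system with distortion less than $2+\sqrt5$ which never elects a Pareto dominated alternative (Theorem~\ref{thm:upper}).
\item Every system has distortion at least $2+\sqrt5-14/(n-1)-\varphi^{5-2m}$ (Theorem~\ref{thm:lower}).
\end{itemize}
When $n$ is a Fibonacci number and $m\ge n+2$, we find the optimum exactly (Proposition~\ref{prp:fib}). For a committee of five it is $11/3$.

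We also measure the effect of changing the requirements. If one voter may be called to vote again, distortion $3$ is attainable (Proposition~\ref{prp:second}). If the first choice of a majority must win, the optimum is exactly $5-8/(n+1)$ for odd $n$ and $m\ge3$ (Theorem~\ref{thm:majority}). Finally, anonymous systems have distortion at least $5-o(1)$ as $n$ and $m$ both grow (Theorem~\ref{thm:anon}). In large elections, then, an optimal system has to treat the voters unequally.

\section{Model and Definitions}
Let $V=\{v_1,\ldots,v_n\}$ be the voters and let $A$ be a set of $m$ alternatives, where $n,m\ge2$. A \emph{profile} gives each voter $v$ a strict ranking $\succ_v$ of $A$, whose first element is $\fav(v)$. The profile is common knowledge among the voters.

\begin{defn}
A \emph{voting system} consists of finite non-empty ballot sets $B_1,\ldots,B_n$ and a function $f:B_1\times\cdots\times B_n\to A$. For $i=1,\ldots,n$ in turn, voter $v_i$ sees the earlier ballots and casts a ballot from $B_i$. The function $f$ then determines the elected alternative.
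\end{defn}

Plurality and approval voting with deterministic tie-breaking are examples. In general the ballots may be any messages, including reports about the preferences of other voters.

A \emph{history} of length $i$ is a list of ballots of the first $i$ voters. Given a profile, we define the outcome $\out(h)$ of a history by backward induction. If $h$ has length $n$, then $\out(h)=f(h)$. If it has length $i-1<n$, then $\out(h)$ is the best alternative for $v_i$ among $\{\out(h,\beta):\beta\in B_i\}$. The \emph{winner} is the outcome of the empty history, and it is elected in every SPE. Two facts follow at once from this definition.
\begin{enumerate}
\item[(F1)] If $h$ has length $i\le j\le n$, then $\out(h)=\out(h')$ for some extension $h'$ of $h$ of length $j$.
\item[(F2)] Let $h'$ extend $h$, and let $U\subseteq A$. If $\out(h')\in U$, and every voter who votes between $h$ and $h'$ ranks all of $U$ above all of $A\setminus U$, then $\out(h)\in U$.
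\end{enumerate}

A pseudometric $d$ on $V\cup A$ is \emph{consistent} with the profile if $x\succ_v y$ implies $d(v,x)\le d(v,y)$.\footnote{Allowing equal and zero distances is only a convenience. They can be removed by adding to $d$ an arbitrarily small multiple of a strictly consistent metric whose non-zero values lie in $[1,2]$.} The cost of an alternative is $\cost(x)=\sum_{v\in V}d(v,x)$.

\begin{defn}
The \emph{distortion} of a voting system is the least $D$ such that, for every profile and every consistent pseudometric, the winner $x$ satisfies $\cost(x)\le D\cdot\cost(o)$ for all $o\in A$. It is infinite if there is no such $D$.
\end{defn}

\begin{defn}
A voting system satisfies the \emph{majority criterion} if an alternative which more than half of the voters rank first is always the winner. It is \emph{anonymous} if $B_1=\cdots=B_n$ and $f$ is invariant under permutations of its arguments.
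\end{defn}

An alternative is \emph{Pareto dominated} if there is another alternative which all the voters prefer to it.

\section{The Delegate System}\label{sec:upper}
In our system the early voters do not vote on the alternatives. They choose which of the later voters will decide.

\begin{defn}
Let $1\le k\le n-1$ and $\ell=n-k$. In the \emph{delegate system} with $k$ delegates, the first $\ell$ voters are \emph{electors} and the last $k$ are \emph{delegates}. Each delegate owns $\ell$ tickets. The first elector strikes out $k-1$ tickets, and each later elector strikes out $k$ of those which remain, so that one ticket survives.\footnote{Formally, an elector's ballot is an ordering of all the tickets, and the rule strikes out the required number of remaining tickets in that order.} Each delegate then names an alternative. The alternative named by the owner of the surviving ticket is elected.
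\end{defn}

In equilibrium the owner of the surviving ticket names his favourite. We may therefore label each ticket of a delegate $w$ with $\fav(w)$, and regard the electors as playing a veto game on labelled tickets. The solution of this game is known~\cite{Moulin81,Moulin82,PCL}; we include a proof for completeness.

\begin{clm}\label{clm:veto}
Let $T$ be a set of $r+1$ tickets, each labelled with an alternative. Suppose that voters $u_1,\ldots,u_r$, not necessarily distinct, strike out one ticket each in this order, and that the label of the survivor is elected. Then the tickets can be numbered $\tau_0,\ldots,\tau_r$ so that the SPE outcome is the label of $\tau_0$, and each $u_j$ weakly prefers it to the label of $\tau_j$.
\end{clm}
\begin{proof}
Extend each voter's ranking to a strict ranking of the tickets, breaking ties between equal labels arbitrarily. Backward induction with these rankings always chooses a ticket with a best available label, so the ticket it selects carries the SPE outcome.

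Starting from $T$, let the voters act in the reverse order $u_r,\ldots,u_1$, each deleting his worst remaining ticket. Let $\tau_j$ be the ticket deleted by $u_j$, and let $\tau_0$ be the one left. Clearly $u_j$ prefers $\tau_0$ to $\tau_j$. We show by induction on $r$ that backward induction selects $\tau_0$. The case $r=0$ is trivial.

Suppose that $u_1$ strikes out $\sigma$. By the induction hypothesis, the survivor is the ticket left when $u_r,\ldots,u_2$ delete their worst tickets from $T\setminus\{\sigma\}$. Run the same process in parallel on $T$, where it leaves $\{\tau_0,\tau_1\}$. At every step the smaller set equals the larger set with one ticket missing. Indeed, if the worst ticket of the larger set is not the missing one, both sets lose it. Otherwise the larger set loses the missing ticket and the smaller set loses another one. Hence the survivor is $\tau_0$ or $\tau_1$. When $\sigma=\tau_1$ the second case never occurs, and the survivor is $\tau_0$. Since $u_1$ prefers $\tau_0$ to $\tau_1$, he obtains $\tau_0$.
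\end{proof}

\begin{prop}\label{prp:delegate}
The delegate system with $k$ delegates never elects a Pareto dominated alternative, and its distortion is at most
\[
1+2\max\left\{\frac{k-1}{n-k},\ \frac{n-1}{k}\right\}.
\]
\end{prop}
\begin{proof}
The winner $x$ is the favourite of some delegate $w^*$, so it is not Pareto dominated.

Striking out several tickets in one ballot is equivalent to making several consecutive moves, so Claim~\ref{clm:veto} applies. Assign $\tau_j$ to the elector $u_j$, and assign $\tau_0$ to the first elector. We obtain the following property.
\begin{enumerate}
\item[($*$)] The tickets are partitioned into shares of size $k$, one for each elector, and every elector weakly prefers $x$ to the label of every ticket in his share.
\end{enumerate}

Fix a consistent pseudometric and an alternative $o$. Let $P$ and $Q$ be the total distances to $o$ of the electors and of the delegates, respectively, so that $\cost(o)=P+Q$. For a delegate $w$ we have $d(w,\fav(w))\le d(w,o)$, and hence $d(o,\fav(w))\le2d(w,o)$. If a ticket of $w$ lies in the share of an elector $v$, it follows that
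\begin{equation}\label{eq:ticket}
d(v,x)\le d(v,\fav(w))\le d(v,o)+2d(w,o).
\end{equation}
Sum this inequality over all the tickets. Each elector appears $k$ times and each delegate appears $\ell$ times, so
\[
\sum_{i=1}^{\ell}d(v_i,x)\le P+\frac{2\ell}{k}\,Q.
\]
Averaging the triangle inequality over the electors now gives
\[
d(o,x)\le\frac1\ell\sum_{i=1}^{\ell}\bigl(d(v_i,o)+d(v_i,x)\bigr)\le\frac{2P}{\ell}+\frac{2Q}{k}.
\]
The delegate $w^*$ satisfies $d(w^*,x)\le d(w^*,o)$. Each of the other $k-1$ delegates satisfies $d(w,x)\le d(w,o)+d(o,x)$. Altogether,
\begin{align*}
\cost(x)&\le P+\frac{2\ell}{k}\,Q+Q+(k-1)\left(\frac{2P}{\ell}+\frac{2Q}{k}\right)\\
&=\left(1+\frac{2(k-1)}{n-k}\right)P+\left(1+\frac{2(n-1)}{k}\right)Q.\qedhere
\end{align*}
\end{proof}

The two coefficients balance when the electorate is divided in the golden ratio.

\begin{thm}\label{thm:upper}
For all $n,m\ge2$, the delegate system with $k=\lceil(n-1)/\varphi\rceil$ delegates has distortion less than $2+\sqrt5$, and it never elects a Pareto dominated alternative.
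\end{thm}
\begin{proof}
Since $\varphi$ is irrational, $k-1<(n-1)/\varphi<k$. Using $1-1/\varphi=1/\varphi^2$, we get
\[
n-k=(n-1)-(k-1)>\frac{n-1}{\varphi^2}>0.
\]
Thus $1\le k\le n-1$, and both ratios in Proposition~\ref{prp:delegate} are less than $\varphi$. Finally, $1+2\varphi=2+\sqrt5$.
\end{proof}

Property ($*$) also holds if the electors naively strike out their worst tickets, so the same guarantee applies when everyone votes sincerely.

We separated the electors from the delegates because a voter who has spent his ballot on a veto cannot be asked for his favourite later. If we leave our model and allow that one question, everyone can play both roles. The equilibrium outcome is then that of Plurality Veto~\cite{KK22} with a suitable order of vetoes.

\begin{prop}\label{prp:second}
Give each voter one ticket. Let $v_1,\ldots,v_{n-1}$ in turn strike out one ticket each, and then let the owner of the survivor choose the elected alternative. At most one voter moves twice in this game, and its SPE outcome has distortion at most $3$.
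\end{prop}
\begin{proof}
Label each ticket with its owner's favourite and apply Claim~\ref{clm:veto}. Assign $\tau_j$ to $v_j$ for $1\le j<n$, and assign $\tau_0$ to $v_n$. Inequality~\eqref{eq:ticket} holds whenever the ticket of $w$ is assigned to $v$. Each voter appears once as $v$ and once as $w$, so summing gives $\cost(x)\le3\cost(o)$.
\end{proof}

The SPE outcome of any finite deterministic game of perfect information is a function of the rankings. By the lower bound of~\cite{ABEPS}, further ballots therefore cannot improve the constant $3$ in general.

\section{A Lower Bound for All Voting Systems}\label{sec:lower}
A system of finite distortion is \emph{onto}, meaning that $f$ takes every value in $A$. To see this, place all the voters at a given alternative and all the other alternatives at distance $1$ from it. We describe an onto system by the number of final voters needed to secure each set of alternatives.

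\begin{defn}
Fix an onto voting system and a non-empty proper subset $Y\subset A$. Let $b(Y)$ be the least $b$ such that every history of length $n-b$ has a completion which elects a member of $Y$.
\end{defn}

Since the system is onto, $1\le b(Y)\le n$. Enlarging $Y$ cannot increase $b(Y)$. By minimality, some history of length $n-b(Y)+1$ has no completion which elects a member of $Y$; we say that such a history \emph{excludes} $Y$.

The next two claims identify profiles in which these numbers alone restrict the winner. The order within each of the sets $X$ and $Y$ is arbitrary.

\begin{clm}\label{clm:two}
Fix an onto voting system, partition $A$ into non-empty sets $X$ and $Y$, and let $b=b(Y)$.
\begin{enumerate}
\item[(a)] If the first $n-b+1$ voters rank $X$ above $Y$, then the winner is in $X$.
\item[(b)] If the last $b$ voters rank $Y$ above $X$, then the winner is in $Y$.
\end{enumerate}
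\end{clm}
\begin{proof}
For (a), take a history of length $n-b+1$ which excludes $Y$. Its outcome is in $X$, and (F2) applies. For (b), every history of length $n-b$ has a completion which elects a member of $Y$, so by (F2) its outcome is in $Y$. By (F1), so is the winner.
\end{proof}

\begin{clm}\label{clm:three}
Fix an onto voting system and partition $A$ into non-empty sets $X$, $Y$ and $\{o\}$. Let $b=b(Y)$ and $b'=b(Y\cup\{o\})$. In the profile of Table~\ref{tab:three}, the winner is in $X$.
\end{clm}
\begin{proof}
The sizes of the blocks are non-negative because $1\le b'\le b\le n$.

We first show that $o$ does not win. Let $h$ be any history of length $n-b$, and take a completion of $h$ which elects a member of $Y$. Let $h'$ be its prefix of length $n-b'+1$. The last block ranks $Y$ on top, so (F2) gives $\out(h')\in Y$. The middle block ranks $X\cup Y$ on top, so (F2) gives $\out(h)\in X\cup Y$. Since $h$ was arbitrary, (F1) shows that the winner is not $o$.

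Now take a history of length $n-b'+1$ which excludes $Y\cup\{o\}$. Its outcome is in $X$. The middle block ranks $X$ on top, so by (F2) its prefix of length $n-b$ also has its outcome in $X$. The first block ranks $\{o\}\cup X$ on top, so by (F2) the winner is in $\{o\}\cup X$. It is not $o$, and therefore it is in $X$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
Block & Number of voters & Ranking & $d(\cdot,o)$ & $d(\cdot,X)$ & $d(\cdot,Y)$\\ \hline
First & $n-b$ & $o\succ X\succ Y$ & 0 & 2 & 2\\
Middle & $b-b'+1$ & $X\succ Y\succ o$ & 1 & 1 & 1\\
Last & $b'-1$ & $Y\succ o\succ X$ & 1 & 3 & 1
\end{tabular}
\caption{The blocks vote in the order shown. A member of $X$ is elected, although only the middle block prefers it to $o$.}
\label{tab:three}
\end{table}

The paradox is sharpest when $b=b'$, since then all the voters but one prefer $o$ to the winner. To soften it, a system must let $b(Y)$ drop substantially when an alternative is added to $Y$. This cannot happen at every step of a long chain of sets. The next proposition makes the trade-off precise.

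\begin{prop}\label{prp:ineq}
Suppose that a voting system has finite distortion $D$, and let $\lambda=(D+1)/2$. Let $Y$ be a non-empty proper subset of $A$, and let $r=|A\setminus Y|$. Then
\begin{align}
\lambda\,\bigl(n-b(Y)+1\bigr)&\ge n,\label{eq:first}\\
\lambda\,b(Y)&\ge n-1+b(Y\cup\{o\})\qquad\text{if $r\ge2$ and $o\notin Y$},\label{eq:step}\\
b(Y)&\ge(n-1)\sum_{i=1}^{r}\lambda^{-i}.\label{eq:sum}
\end{align}
\end{prop}
\begin{proof}
Write $b=b(Y)$. For the winner $x$ and any alternative $z$, the definition of distortion gives
\begin{equation}\label{eq:lambda}
\cost(x)+\cost(z)\le2\lambda\cost(z).
\end{equation}

For~\eqref{eq:first}, work on the real line, with $Y$ at $0$ and $X=A\setminus Y$ at $2$. Place the first $n-b+1$ voters at $1$, ranking $X$ above $Y$, and place the others at $0$. By Claim~\ref{clm:two}(a), the winner $x$ is in $X$. For $z\in Y$ we have $\cost(z)=n-b+1$ and $\cost(x)+\cost(z)=2n$, so~\eqref{eq:lambda} gives~\eqref{eq:first}. Similarly, place the last $b$ voters at $1$, ranking $Y$ above $X$, and the others at $2$. Claim~\ref{clm:two}(b) and the same computation, now with $z\in X$, give
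\begin{equation}\label{eq:base}
\lambda b\ge n.
\end{equation}

For~\eqref{eq:step}, let $X=A\setminus(Y\cup\{o\})$ and $b'=b(Y\cup\{o\})$, and use the profile of Table~\ref{tab:three}. Take a star with three leaves, and place $o$, all of $X$, and all of $Y$ at the respective leaves. Add a fifth vertex adjacent to the leaves of $o$ and $Y$. Place the first block at $o$, the middle block at the centre, and the last block at the fifth vertex. With unit edges, the shortest-path distances are those in the table, and they are consistent with the rankings. By Claim~\ref{clm:three}, the winner $x$ is in $X$. Thus
\[
\cost(o)=b,\qquad \cost(x)=2(n-b)+(b-b'+1)+3(b'-1).
\]
These costs sum to $2(n-1+b')$, so~\eqref{eq:lambda} gives~\eqref{eq:step}.

Inequality~\eqref{eq:sum} follows by induction on $r$, with~\eqref{eq:base} as the base case and~\eqref{eq:step} as the induction step.
\end{proof}

\begin{thm}\label{thm:lower}
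Every voting system with $n\ge2$ voters and $m\ge2$ alternatives has distortion at least
\[
2+\sqrt5-\frac{14}{n-1}-\varphi^{5-2m}.
\]
Together with Theorem~\ref{thm:upper}, this shows that the optimal distortion tends to $2+\sqrt5$ as $n$ and $m$ both tend to infinity.
\end{thm}
\begin{proof}
We may assume that the distortion $D$ is less than $2+\sqrt5=2\varphi^2-1$, so that $\lambda<\varphi^2$. For a singleton $Y$, inequalities~\eqref{eq:sum} and~\eqref{eq:first} give
\[
(n-1)\sum_{i=1}^{m-1}\lambda^{-i}\le b(Y)\le n+1-\frac n\lambda.
\]
Setting $g(t)=t^{-1}+\sum_{i=1}^{m-1}t^{-i}$, we conclude that
\begin{equation}\label{eq:g}
g(\lambda)\le1+\frac2{n-1}.
\end{equation}
Since $\varphi^2-1=\varphi$ and $\varphi^{-2}+\varphi^{-1}=1$, summing the geometric series gives $g(\varphi^2)=1-\varphi^{1-2m}$. Every term of $g$ is decreasing, and the term $t^{-1}$ occurs twice. Hence
\[
\frac2{n-1}+\varphi^{1-2m}\ \ge\ g(\lambda)-g(\varphi^2)\ \ge\ \frac2\lambda-\frac2{\varphi^2}\ \ge\ \frac{2(\varphi^2-\lambda)}{\varphi^4}\ =\ \frac{2+\sqrt5-D}{\varphi^4}.
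\]
The theorem follows because $2\varphi^4<14$.
\end{proof}

Few alternatives are needed to come close to the limit. For fixed $m$ and $n\to\infty$, inequality~\eqref{eq:g} gives the lower bound $2t-1$, where $t>1$ solves $g(t)=1$. This is $1+2\sqrt2>3.82$ for three alternatives, more than $4.09$ for four, and more than $4.18$ for five.

For infinitely many committee sizes the delegate system is exactly optimal. Let $F_1=F_2=1$, $F_3=2,\ldots$ be the Fibonacci numbers.

\begin{prop}\label{prp:fib}
If $n=F_j$ with $j\ge3$, and $m\ge n+2$, then the least distortion of a voting system is exactly $1+2(F_j-1)/F_{j-1}$. It is attained by the delegate system with $F_{j-1}$ delegates.
\end{prop}
\begin{proof}
Let $k=F_{j-1}$ and $\ell=F_{j-2}=n-k$. Cassini's identity says that $k^2-\ell n=(-1)^j$. It follows that $-\ell\le k^2-\ell n\le k-\ell$, which is equivalent to
\[
\frac{k-1}{\ell}\le\frac{n-1}{k}\le\frac k\ell.
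\]
The upper bound now follows from Proposition~\ref{prp:delegate}.

Consider any system of finite distortion $D$, and a chain $Y_1\subset\cdots\subset Y_{m-1}$ with $|Y_i|=i$. The numbers $b(Y_i)$ are non-increasing and lie in $\{1,\ldots,n\}$. Since $m-1>n$, two consecutive ones have the same value $b$. By~\eqref{eq:first} and~\eqref{eq:step},
\begin{equation}\label{eq:exact}
D\ge1+2\max\left\{\frac{b-1}{n-b+1},\ \frac{n-1}{b}\right\}.
\end{equation}
If $b\le k$, the second ratio is at least $(n-1)/k$. If $b\ge k+1$, the first ratio is at least $k/\ell\ge(n-1)/k$.
\end{proof}

\section{Majorities and Anonymity}
Plurality and approval voting with deterministic tie-breaking are anonymous. They also satisfy the majority criterion, because a majority can secure its common favourite by voting for it alone. We now show that in large elections either property rules out optimal distortion. For the majority criterion we find the exact cost.

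\begin{thm}\label{thm:majority}
Let $q=\lfloor n/2\rfloor+1$. Suppose that $n\ge3$ is odd and $m\ge3$, or that $n\ge8$ is even and $m\ge4$. Among the voting systems which satisfy the majority criterion, the least distortion is exactly $1+2(n-1)/q$. It is attained by the delegate system with $q$ delegates.
\end{thm}
\begin{proof}
Consider the delegate system with $k=q$, so that $\ell<k$. Suppose that $i$ electors and $j$ delegates rank $z$ first, with $i+j\ge k$, and that $z$ does not win. By ($*$), no ticket in the shares of these $i$ electors is labelled $z$. Hence $ik\le\ell(k-j)\le\ell i$, which forces $i=0$. But then $j=k$, so every ticket is labelled $z$ and $z$ wins. This contradiction proves the majority criterion.

By Proposition~\ref{prp:delegate}, the upper bound follows once we check that $(q-1)/(n-q)\le(n-1)/q$. For $n=2s+1$ this reads $1\le2s/(s+1)$, which holds for $s\ge1$. For $n=2s$ it is equivalent to $s^2-4s+1\ge0$, which holds for $s\ge4$.

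Now take any system of finite distortion $D$ which satisfies the majority criterion, and any non-empty proper $Y\subset A$. In Claim~\ref{clm:two}(a), the last $b(Y)-1$ voters may all rank the same member of $Y$ first, and it loses. Hence $b(Y)-1\le n/2$. In the same way, Claim~\ref{clm:two}(b) gives $n-b(Y)\le n/2$. Therefore $b(Y)=q$ if $n$ is odd, and $b(Y)\in\{q-1,q\}$ if $n$ is even. Under our assumptions on $m$, a chain $Y_1\subset\cdots\subset Y_{m-1}$ with $|Y_i|=i$ thus contains two consecutive sets with the same value $b\le q$. By~\eqref{eq:step}, $D\ge1+2(n-1)/b\ge1+2(n-1)/q$.
\end{proof}

In particular, the Pareto paradox of~\cite{BDT} is not forced by the majority criterion. The delegate system with $q$ delegates satisfies the criterion and avoids the paradox.

\begin{thm}\label{thm:anon}
Every anonymous voting system with $n\ge2$ voters and $m\ge2$ alternatives has distortion at least
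\[
5-\frac{18}{n-1}-3^{2-\lfloor m/2\rfloor}.
\]
\end{thm}
\begin{proof}
We may assume that the distortion $D$ is less than $5$, so that $\lambda<3$. Let $r=\lfloor m/2\rfloor$, and partition $A$ into sets $X$ and $Y$ of size at least $r$ each.

There is a history of $n-b(Y)+1$ ballots which excludes $Y$, and a history of $n-b(X)+1$ ballots which excludes $X$. By anonymity, each of these collections of ballots has the same effect wherever it appears among the $n$ ballots. If their sizes summed to at most $n$, they could be cast together, and no alternative could be elected. Hence $b(X)+b(Y)\le n+1$, and we may assume that $b(Y)\le(n+1)/2$. By~\eqref{eq:sum},
\begin{equation}\label{eq:anon}
\sum_{i=1}^{r}\lambda^{-i}\le\frac12+\frac1{n-1}.
\end{equation}
Subtract $\sum_{i=1}^r3^{-i}=(1-3^{-r})/2$, and keep only the first of the resulting positive differences. This gives
\[
\frac{5-D}{18}=\frac{3-\lambda}{9}\le\frac1\lambda-\frac13\le\frac1{n-1}+\frac{3^{-r}}2.\qedhere
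\]
\end{proof}

Since $\varphi^{-2}+\varphi^{-4}>1/2+1/36$, inequality~\eqref{eq:anon} also shows that with at least four alternatives and at least $37$ voters, every anonymous system has distortion greater than $2+\sqrt5$.

We do not know whether plurality voting, approval voting, or any other anonymous system has distortion bounded independently of $n$ and $m$.

\end{document}
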